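# The Complexity of Monitoring Data-Free Nfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nfer is a rule-based Runtime Verification language that derives time intervals from event traces. A specification can be monitored by evaluating it anew after every event, and Kauffman, Larsen, and Zimmermann suspected that one can do better. We study how much improvement is possible for data-free nfer.

We show that specifications without the operator meet can be evaluated on $n$ events in time $\tilde O(n^2)$. We then construct a fixed such specification that no monitor handles in amortized time $O(n^{2-\varepsilon})$ *per event*, unless $T$ iterations of an arbitrary Boolean circuit $F$ can be computed in time $T^{1-\delta}|F|^{O(1)}$ for some $\delta>0$. If there is no such speedup, recomputation has the optimal exponent for this fragment. For the full data-free language, we give an unconditional reduction: monitoring is as hard per event as evaluation is per trace on batches of traces described by small circuits. Finally, a factor of $n$ can be saved without the operator slice and, in the amortized sense, without exclusive rules.

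## 1 Introduction

Nfer summarizes an event trace by a hierarchy of labeled intervals. It was designed for the analysis of spacecraft telemetry [11]. Its semantics is offline, so the rules are applied to a complete trace. A running system supplies its events one at a time, and its operator wants an up-to-date result after each of them.

Kauffman and Zimmermann [13] classified the evaluation problem for nfer with data. Kauffman, Larsen, and Zimmermann [12] showed that evaluation is in PTime without data, and they left the complexity of monitoring open. They observed that a monitor can recompute all intervals whenever an event arrives. They suspected that better complexity is achievable with no assumption other than the temporal order of the events.

There is a natural reason to expect this. In context-free parsing, appending a letter leaves the existing parse table intact, so only one new column has to be filled. We show that the same holds for data-free nfer without slice. With slice, however, a few new events can start an arbitrary small-space computation that runs through the entire table.

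Table 1 gives our bounds for fixed specifications. Each entry is an unconditional upper bound, up to polylogarithmic factors. For each entry, there is a specification on which the exponent cannot be lowered under the assumption in the last column.

**Table 1.** Time on traces with $n$ events.

| Operators omitted | Evaluation | Monitoring, per event | Assumption for the lower bounds |
|---|---|---|---|
| meet | $n^2$ | $n^2$ | circuit iteration (Hypothesis 1) |
| meet, slice | $n^2$ | $n$ | circuit satisfiability (Hypothesis 2) |
| none | $n^3$ | $n^3$ | combinatorial clique conjecture; combinatorial algorithms only |
| slice | $n^3$ | $n^2$ | combinatorial clique conjecture; combinatorial algorithms only |

The first row is our main result. Its assumption is weak: if it failed, *every* algorithm using polynomial space and time $T$ could be replaced by one using time $T^{1-\delta}$, up to a polynomial factor. The proof uses slice to join the opposite sides of a rectangle of intervals. The computation of a Turing machine then winds around the resulting torus.

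The construction also gives a transfer theorem that needs no assumption. Lower bounds for evaluating a specification on batches of succinctly described traces become per-event lower bounds for monitoring another specification, with the same exponent. The third row is an application. We also treat the cycle-free and inclusive fragments of [12], with the specification as part of the input.

### 1.1 Related Work on the Complexity of Monitoring and Parsing

We know of no earlier lower bounds that are specific to monitoring nfer. Conditional lower bounds exist for monitoring timed automata [10] and for predictive monitoring [6].

The closest results concern grammars. Abboud, Backurs, and Vassilevska Williams [2] reduced clique detection to context-free recognition, and hardness persists on compressible strings [1]. Since nfer simulates context-free grammars [12], the cubic barrier for *evaluation* is essentially due to [2]. Schmidt et al. [18] derived a lower bound for dynamic context-free membership by dividing the static bound by $n$. Our monitoring bounds with slice avoid this loss. They contrast with online context-free recognition, which takes slightly less than quadratic amortized time per letter [9].

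Three ingredients have earlier sources. Obtaining short intervals from before and unless contain comes from [12]. Simulating a cellular automaton on growing substrings is familiar from linear conjunctive grammars [16]. Our evaluation algorithm propagates derived facts, as does Rabkin's cubic algorithm for grammars with two-sided contexts [17].

## 2 Data-Free nfer

We recall the language from [12]. Fix finite sets $\Sigma\subseteq\mathcal I$ of event identifiers and interval identifiers. An *event* is a pair $(\eta,t)\in\Sigma\times\mathbb N$. A *trace* is a finite sequence of events with nondecreasing timestamps. An *interval* is a triple $(\eta,s,e)$ with $\eta\in\mathcal I$ and $s\le e$. It is *atomic* if $s=e$. We use an identifier also as a name for the set of pairs $(s,e)$ that it labels.

### 2.1 Syntax

An *inclusive* rule has the form $C\leftarrow A\oplus B$, where $\oplus$ is an operator from Table 2. An *exclusive* rule has the form $C\leftarrow A\ \mathbf{unless}\ominus B$, where $\ominus$ is after, follow, or contain. A *specification* $D$ is a list of $|D|$ rules.

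The graph of $D$ has an edge from one rule to another if the left-hand side of the first is an operand of the second. Exclusive rules must not lie on cycles. We call $D$ *cycle-free* if the graph is acyclic, and *inclusive* if all its rules are.

### 2.2 Semantics

An inclusive rule combines $(s_1,e_1)\in A$ and $(s_2,e_2)\in B$ as in Table 2.

**Table 2.** The inclusive operators.

| Operator | Condition | Interval added to $C$ |
|---|---|---|
| before | $e_1<s_2$ | $(s_1,e_2)$ |
| meet | $e_1=s_2$ | $(s_1,e_2)$ |
| during | $s_2\le s_1,\ e_1\le e_2$ | $(s_2,e_2)$ |
| coincide | $s_1=s_2,\ e_1=e_2$ | $(s_1,e_1)$ |
| start | $s_1=s_2$ | $(s_1,\max(e_1,e_2))$ |
| finish | $e_1=e_2$ | $(\min(s_1,s_2),e_1)$ |
| overlap | $s_1<e_2,\ s_2<e_1$ | $(\min(s_1,s_2),\max(e_1,e_2))$ |
| slice | $s_1<e_2,\ s_2<e_1$ | $(\max(s_1,s_2),\min(e_1,e_2))$ |

An exclusive rule copies $(s_1,e_1)\in A$ to $C$ unless some interval $(B,s_2,e_2)\ne(A,s_1,e_1)$ satisfies its condition. The condition is $s_1>e_2$ for after, $s_1=e_2$ for follow, and $s_1\le s_2\le e_2\le e_1$ for contain.

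To obtain the result $T[\![D]\!]\tau$, each event $(\eta,t)$ of $\tau$ is turned into the interval $(\eta,t,t)$. The strongly connected components of the graph are then evaluated in topological order, each to its least fixed point. Rules create no timestamps and depend only on the order of the existing ones.

We use nested expressions as abbreviations for rules with fresh identifiers. We write $A\cap B$ for $A\ \mathbf{coincide}\ B$. The rule $C\leftarrow A$ means $C\leftarrow A\cap A$, and a union is expressed by several rules with the same left-hand side.

## 3 Monitoring of Data-Free nfer

Every specification comes with a target identifier $\eta_T$. The *verdict* on $\tau$ says whether $T[\![D]\!]\tau$ contains an $\eta_T$-labeled interval. The *evaluation problem* is to compute the verdict on a given trace.

A *monitor* reads events one at a time and reports the verdict on the current prefix before it reads the next event. It has *worst-case time* $g(n)$ if it spends at most $g(n)$ steps on the $n$-th event. It has *amortized time* $g(n)$ if it spends at most $n\,g(n)$ steps on the first $n$ events. A monitor outputs only one bit per event, and its memory is unrestricted.

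Algorithms are deterministic and run on a word RAM with logarithmic word size. The notation $\tilde O$ hides factors polylogarithmic in $n+|D|$.

**Example 1.** Consider the rules
$$\mathit{Old}\leftarrow a\ \mathbf{slice}\ (c\ \mathbf{before}\ a),\qquad \mathit{New}\leftarrow a\ \mathbf{unless\ contain}\ \mathit{Old},\qquad \eta_T\leftarrow \mathit{New}\cap b.$$
On $(c,1)(a,2)(b,2)(a,3)$, the verdicts are false, false, true, false. The last event creates $(\mathit{Old},2,2)$, which lies entirely in the past and invalidates $(\mathit{New},2,2)$.

We use two hypotheses. Circuits have bounded fan-in, and their size includes their inputs and outputs.

**Hypothesis 1 (circuit iteration).** There is no $\delta>0$ such that, given a circuit $F\colon\{0,1\}^s\to\{0,1\}^s$, a vector $y$, and a number $T\geq1$, the iterate $F^T(y)$ can be computed in time $T^{1-\delta}|F|^{O(1)}$.

**Hypothesis 2 (circuit satisfiability, cf. [3]).** There is no $\delta>0$ such that satisfiability of a circuit $C$ with $k$ inputs can be decided in time $2^{(1-\delta)k}|C|^{O(1)}$.

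Hypothesis 2 implies Hypothesis 1, because $2^k$ iterations of $(x,b)\mapsto(x+1 \bmod 2^k,\ b\vee C(x))$ decide satisfiability. Hypothesis 2 follows in turn from its analogue for CNF formulas of unbounded clause width [8].

The Strong Exponential Time Hypothesis, which concerns bounded width, and the $k$-Clique hypothesis for unrestricted algorithms have recently been reported to be false; see [14, 20]. We use neither. The unbounded-width hypothesis is listed as open in [14].

### 3.1 Monitoring without Meet is Conditionally Quadratic

**Theorem 1.** *There is a fixed specification, using only before, coincide, overlap, slice, and unless contain, such that under Hypothesis 1 no monitor for it has amortized time $O(n^{2-\varepsilon})$ for any $\varepsilon>0$.*

The same bound follows for evaluation, since a monitor may recompute. Theorem 4 gives the matching upper bound.

We simulate a deterministic one-tape Turing machine $M$ that works on $w\ge3$ cells, of which the first and last are marked. A configuration is a word in $\Gamma_l\Gamma_m^{w-2}\Gamma_r$ over a finite alphabet $\Gamma=\Gamma_l\uplus\Gamma_m\uplus\Gamma_r$. Exactly one of its letters carries a state.

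A partial function $f(a,b,c)$ gives the next letter of a cell that holds $b$ and has neighbors $a$ and $c$. Here $a=\bot$ iff $b\in\Gamma_l$, and $c=\bot$ iff $b\in\Gamma_r$. The value lies in the same part of $\Gamma$ as $b$, and it carries a state only if an argument does. We leave $f$ undefined if an argument carries a halting state.

The *diagram* of a configuration $z=z_0\cdots z_{w-1}$ is given by $z(0,x)=z_x$ and
$$z(t+1,x)=f\big(z(t,x-1),\,z(t,x),\,z(t,x+1)\big)\qquad(0\le x<w).$$
Neighbors outside the tape are $\bot$, and an undefined argument gives an undefined value.

Suppose that $M$ halts after $h$ steps. Then rows $0,\dots,h$ are its configurations, and later rows carry no state. Undefined entries spread from the halting cell by one cell per step, so all entries with $t\ge h+w$ are undefined.

Let $P=pw$ and $Q=qw$ for positive integers $p,q$. Given configurations $z^1,\dots,z^q$ of length $w$, we use the word
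$$\triangleright\ \circ^{P-2}\ \diamond\ z^1z^2\cdots z^q \tag{1}$$
of length $n=P+Q$. Its letter $a$ at position $t\in\{1,\dots,n\}$ becomes the event $((a,t\bmod 2),t)$. The specification $D_M$ depends only on $M$ and has four groups of rules:

1. Rules that extend an interval by one position.
2. Rules that select the last configuration $z^q$.
3. Rules that turn a rectangle of intervals into a torus.
4. Rules that draw the diagram of $z^q$ on the torus.

**Extending intervals.** By taking unions, we obtain identifiers $a$ for the events with letter $a$, $\mathit{Ev}_\alpha$ for the events of parity $\alpha$, and $\mathit{Any}$ for all events. Define
$$\mathit{Par}_{\alpha,\beta}\leftarrow \mathit{Ev}_\alpha\ \mathbf{before}\ \mathit{Ev}_\beta,\qquad \mathit{Same}\leftarrow \mathit{Par}_{0,0}\cup \mathit{Par}_{1,1},$$
$$\mathit{Two}\leftarrow \mathit{Same}\ \mathbf{unless\ contain}\ \mathit{Same}.$$
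Then $\mathit{Two}$ consists of the minimal intervals of positive even length, which are the intervals $(t,t+2)$. For a set $A$ of non-atomic intervals, let
$$L(A)=\bigcup_{\alpha,\beta}\big((A\cap \mathit{Par}_{\alpha,\beta})\ \mathbf{overlap}\ \mathit{Two}\big)\cap \mathit{Par}_{1-\alpha,\beta},$$
$$R(A)=\bigcup_{\alpha,\beta}\big((A\cap \mathit{Par}_{\alpha,\beta})\ \mathbf{overlap}\ \mathit{Two}\big)\cap \mathit{Par}_{\alpha,1-\beta}.$$

**Lemma 1.** *$L(A)=\{(s-1,e):(s,e)\in A,\ s>1\}$ and $R(A)=\{(s,e+1):(s,e)\in A,\ e<n\}$.*

*Proof.* The intervals $(s,e)$ and $(t,t+2)$ overlap iff $s-1\le t\le e-1$. As $s<e$, the result is $(s-1,e)$ for $t=s-1$, it is $(s,e+1)$ for $t=e-1$, and it is $(s,e)$ otherwise. The first case occurs iff $s>1$, and the second iff $e<n$. The parities of the endpoints distinguish the three results. ∎

**Selecting the last configuration.** Let $\Gamma$ and $\Gamma_l$ also denote the unions of their letters. As in Example 1, define for $\gamma\in\Gamma$
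$$\mathit{Old}\leftarrow\Gamma\ \mathbf{slice}\ (\triangleright\ \mathbf{before}\ \Gamma_l),\qquad \mathit{New}_\gamma\leftarrow\gamma\ \mathbf{unless\ contain}\ \mathit{Old},\qquad \mathit{End}\leftarrow\bigcup_{\gamma\in\Gamma_r}\mathit{New}_\gamma.$$
The identifier $\mathit{Old}$ marks the positions of $z^1\cdots z^{q-1}$. Hence $\mathit{New}_\gamma$ marks the occurrences of $\gamma$ in $z^q$, and $\mathit{End}=\{(n,n)\}$.

**Forming the torus.** For integers $i$ and $j$, we call the interval
$$\langle i,j\rangle=\big(P-(i\bmod P),\ P+1+(j\bmod Q)\big)$$
a *point*. The points are exactly the intervals with $s\le P<e$. Define
$$U(A)=L(A)\ \cup\ \Big(\big(A\cap(\triangleright\ \mathbf{before}\ \mathit{Any})\big)\ \mathbf{slice}\ (\diamond\ \mathbf{before}\ \mathit{End})\Big),$$
$$V(A)=R(A)\ \cup\ \Big(\big(A\cap(\mathit{Any}\ \mathbf{before}\ \mathit{End})\big)\ \mathbf{slice}\ R(\triangleright\ \mathbf{before}\ \diamond)\Big).$$

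**Lemma 2.** *If $A$ is a set of points, then*
$$U(A)=\{\langle i+1,j\rangle:\langle i,j\rangle\in A\},\qquad V(A)=\{\langle i,j+1\rangle:\langle i,j\rangle\in A\}.$$

*Proof.* Let $(s,e)=\langle i,j\rangle\in A$. If $s>1$, only the first term of $U$ applies, and it gives $(s-1,e)$. If $s=1$, only the second applies. It slices $(1,e)$ with $(P,n)$ and gives $(P,e)$. In both cases, the result is $\langle i+1,j\rangle$.

Likewise, $V$ gives $(s,e+1)$ if $e<n$. Otherwise, it slices $(s,n)$ with $(1,P+1)$ and gives $(s,P+1)$. In both cases, the result is $\langle i,j+1\rangle$. ∎

**Drawing the diagram.** We store entry $(t,x)$ of the diagram at the point
$$\varphi(t,x)=\langle t,\ t+x-w\rangle.$$
For every $\gamma\in\Gamma$ and every triple $(a,b,c)$ on which $f$ is defined, we add
$$X_\gamma\leftarrow\diamond\ \mathbf{before}\ \mathit{New}_\gamma,\tag{2}$$
$$X_{f(a,b,c)}\leftarrow U\big(V(V(X_a))\cap V(X_b)\cap X_c\big).\tag{3}$$
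An operand whose index is $\bot$ is omitted. Finally, we add $\eta_T\leftarrow X_\gamma$ for every letter $\gamma$ that carries the accepting state.

The only exclusive rules define $\mathit{Two}$ and $\mathit{New}_\gamma$. They lie on no cycle, so $D_M$ is a valid specification.

**Example 2.** Let $w=3$, $p=2$, and $q=3$. Row $0$ occupies $(6,13),(6,14),(6,15)$, and row $1$ occupies $(5,14),(5,15),(5,7)$. Rows $6$ and $12$ again start at timestamp $6$, but they end at $10,11,12$ and at $7,8,9$. The first $18$ rows use each of the $54$ points once.

**Lemma 3.** *Let $p$ and $q$ be coprime, and let $M$ halt on $z=z^q$ within $(pq-1)w$ steps. On the trace (1), we have $X_\gamma=\{\varphi(t,x):z(t,x)=\gamma\}$ for all $\gamma\in\Gamma$. In particular, the verdict is true iff $M$ accepts $z$.*

*Proof.* All defined entries of the diagram have $t<pqw$. We first show that $\varphi$ is injective on $[0,pqw)\times[0,w)$. If $\varphi(t,x)=\varphi(t',x')$, then
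$$t\equiv t'\pmod{pw}\qquad\text{and}\qquad t+x\equiv t'+x'\pmod{qw}.$$
Reducing both congruences modulo $w$ gives $x=x'$. Thus $t-t'$ is divisible by $pw$ and by $qw$, hence by $pqw$. So $t=t'$.

Rule (2) produces exactly row $0$, because $\varphi(0,x)=(P,\,n-w+1+x)$. Moreover, $\varphi(t+1,x)$ arises from $\varphi(t,x-1)$, $\varphi(t,x)$, and $\varphi(t,x+1)$ by the shifts $(1,2)$, $(1,1)$, and $(1,0)$, respectively. By Lemma 2 and induction on $t$, rule (3) produces all other defined entries.

For the converse, we use induction on the derivation. Consider an application of (3). Its operand from $X_b$ is a point $\varphi(t,x)$ with $z(t,x)=b$, and its result is $\varphi(t+1,x)$.

If $a=\bot$, then $b\in\Gamma_l$ and so $x=0$. Otherwise $x\ge1$, and Lemma 2 shows that the operand from $X_a$ is $\varphi(t,x-1)$. By induction, this point equals $\varphi(t',x')$ for some entry with $z(t',x')=a$. Injectivity gives $z(t,x-1)=a$. The same argument applies to $c$. Hence $z(t+1,x)=f(a,b,c)$, as required. ∎

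A monitor for $D_M$ can therefore be asked about many configurations in succession. A *session* with parameters $N\geq2$ and $w$ proceeds as follows.

- Let $p$ be the power of two with $N\le p<2N$.
- Feed the monitor $\triangleright\circ^{P-2}\diamond$, followed by $p-1$ arbitrary configurations of length $w$.
- Make at most $N$ *queries*. A query feeds a configuration twice and records the final verdict. It may depend on earlier answers.

After each query, $q$ is odd and greater than $p$. Thus $p$ and $q$ are coprime and $pq-1\ge N^2$. Lemma 3 therefore applies whenever $M$ halts within $N^2$ steps on the queried configuration. A session has $O(Nw)$ events, so a monitor with amortized time $O(n^c)$ completes it in time
$$O\big((Nw)^{c+1}\big).\tag{4}$$

*Proof of Theorem 1.* Let $M$ be a fixed machine that receives a circuit $F$, a vector $y$, and binary numbers $k\geq1$ and $i$, and accepts iff bit $i$ of $F^k(y)$ is $1$. It evaluates $F$ repeatedly while decrementing $k$. For $k\le T$, it needs $w=\lambda$ cells and at most $k\lambda$ steps, for a suitable $\lambda=(|F|+\log T)^{O(1)}$ with $\lambda\ge s$.

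Suppose that $D_M$ has a monitor with amortized time $O(n^{2-\varepsilon})$, where we may assume $\varepsilon\le1$. Given $F$, $y$, and $T$, let $K=\lceil T^{1/3}\rceil$ and open a session with $N=K\lambda$.

Split the $T$ iterations into at most $K$ phases of at most $K^2$ iterations each. Once the vector at the start of a phase is known, $s$ queries determine the vector at its end. There are at most $Ks\le N$ queries, and $M$ halts on each within $K^2\lambda\le N^2$ steps. By (4), we obtain $F^T(y)$ in time
$$O\big((K\lambda^2)^{3-\varepsilon}\big)=T^{1-\varepsilon/3}(|F|+\log T)^{O(1)}.$$
This contradicts Hypothesis 1 with $\delta=\varepsilon/4$. ∎

### 3.2 Monitoring is as Hard as Evaluation on Batches of Succinct Traces

We now allow all operators. An *$(m,\ell)$-succinct trace* has timestamps in $\{1,\dots,m\}$ and is given by a circuit of size at most $\ell$. The circuit maps a timestamp, written in binary, to the set of identifiers that occur at it. In particular, $\ell\ge\log m$.

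**Theorem 2.** *For every specification $D$, there is a specification $D'$ with the following property. If $D'$ has a monitor with amortized time $O(n^c)$, where $c\ge0$, then:*

1. *$D$ can be evaluated on any $m$ given $(m,\ell)$-succinct traces in total time $m^{c+1}\ell^{O(1)}$, that is, in time $m^c\ell^{O(1)}$ per trace.*
2. *For all $m$ and $\ell$, there is a table of size $(m\ell)^{O(1)}$ such that, with random access to it, $D$ can be evaluated on any single $(m,\ell)$-succinct trace in time $m^c\ell^{O(1)}$.*

*The specification $D'$ uses meet only if $D$ does.*

The idea is to let the simulated machine write a new trace onto the old timestamps, where the rules of $D$ then process it.

*Proof.* Let $\Sigma$ be the event alphabet of $D$. Let $M$ be a machine that receives $m$ and a circuit, and evaluates the circuit on $1,\dots,m$ in order. After obtaining a set $S\subseteq\Sigma$, it visits the last cell and spends one step there in a special state that *emits* $S$. It needs $w=\lambda$ cells and at most $m\lambda$ steps, where $\lambda=\ell^{O(1)}$.

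Take $D_M$ without its target rules, and make its identifiers disjoint from those of $D$. For $\eta\in\Sigma$, let $\mathit{Emit}_\eta$ be the union of those $X_\gamma$ for which $\gamma\in\Gamma_r$ carries a state emitting a set that contains $\eta$. The specification $D'$ consists of these rules, the rules
$$\eta\leftarrow\Gamma\ \mathbf{unless\ contain}\ (\Gamma\ \mathbf{unless\ follow}\ \mathit{Emit}_\eta)\qquad(\eta\in\Sigma),\tag{5}$$
and the rules of $D$. It has the events of $D_M$ and the target of $D$. Only rules of $D$ read identifiers of $D$, so the new exclusive rules lie on no cycle.

Consider a query in a session with $N=m\lambda$. Lemma 3 applies. Every emission takes place at a time $t$ with $1\le t\le N\le Q$, and it is stored at the point $\varphi(t,w-1)=\langle t,t-1\rangle$. This point ends at timestamp $P+t$.

Rule (5) produces an atomic $\eta$-interval exactly where an interval of $\mathit{Emit}_\eta$ ends. The intervals supplied to $D$ thus form the trace described by the query, up to a strictly increasing change of timestamps. Hence the answer is the verdict of $D$ on that trace, and the first claim follows from (4).

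For the second claim, let $B=O((Nw)^{c+1})$ bound the monitor's time in every session. Start a session. As long as some query describing an $(m,\ell)$-succinct trace would cost more than $B/N$, make such a query. This happens fewer than $N$ times. We therefore reach a state from which every such query costs at most $B/N=m^c\ell^{O(1)}$.

The table stores the memory contents in this state, sorted by address. To evaluate a trace, resume the monitor from the table and make one query. The logarithmic cost of a memory access is absorbed by $\ell^{O(1)}$. ∎

We apply the theorem to clique detection, using the reduction to triangles of Nešetřil and Poljak [15] in the manner of [2].

**Corollary 1.** *There are a slice-free specification $D$, a specification $D'$, and a constant $\kappa$ with the following property. Suppose, for some $0<\varepsilon\le1$, that*

- *$D$ can be evaluated in time $O(n^{3-\varepsilon})$, or*
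- *$D$ has a monitor with amortized time $O(n^{2-\varepsilon})$, or*
- *$D'$ has a monitor with amortized time $O(n^{3-\varepsilon})$.*

*Then, for every fixed $k$, cliques of size $4k$ in graphs with $\nu$ vertices can be detected in time $O(\nu^{(4-\varepsilon)k+\kappa})$.*

*Proof.* For each $k$-tuple $z$ of vertices, we form a trace $\tau_z$. It has one block
$$\vdash v_1\cdots v_\nu\ \bullet\ u_\nu\cdots u_1\dashv$$
for each $k$-tuple $x$. Here $u_i=1$ iff vertex $i$ occurs in $x$, and $v_i=0$ iff $i$ is adjacent to all vertices of $x$. The letter $\bullet$ is replaced by $\circ$ unless $x$ and $z$ together form a $2k$-clique. Events carry parities as in (1), so Lemma 1 applies. Let $D$ have the rules
$$W\leftarrow{\dashv}\ \mathbf{before}\ {\vdash},\qquad W\leftarrow L(R(W))\cap(a\ \mathbf{before}\ b)\quad\text{for }ab\in\{00,01,10\},$$
$$E\leftarrow L(R(W))\cap(\bullet\ \mathbf{before}\ \bullet),\qquad \eta_T\leftarrow(E\ \mathbf{meet}\ E)\cap E.$$

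The rules for $W$ compare $u$ in one block with $v$ in a later block, one coordinate at a time. Thus $E$ connects two occurrences of $\bullet$ iff each vertex of the one tuple is adjacent to each vertex of the other. The verdict on $\tau_z$ is therefore true iff the entries of $z$ are $k$ distinct vertices of a $4k$-clique.

There are $\nu^k$ traces, each with $m=\nu^k(2\nu+3)$ events. In the first two cases, we process each in time $O(m^{3-\varepsilon})$. For the third, a letter of $\tau_z$ is determined by arithmetic on its position and $O(k^2)$ look-ups in the adjacency matrix. So $\tau_z$ is $(m,O(\nu^3))$-succinct, and we take $D'$ from Theorem 2. ∎

Algebraic algorithms already beat exhaustive search for cliques [15]. Corollary 1 therefore gives the last two rows of Table 1 only for *combinatorial* algorithms, an informal class that excludes techniques such as fast matrix multiplication. The combinatorial clique conjecture says that such algorithms achieve no polynomial saving over exhaustive search [2, 4]. Our reduction is combinatorial, as are the algorithms in Section 4.

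### 3.3 Slice-Free, Cycle-Free, and Inclusive Monitoring are Conditionally Hard

For a fixed cycle-free specification, the translation to first-order logic in [12] yields a finite-state monitor. Lower bounds for this fragment must therefore let the specification vary.

**Theorem 3.** *Assume Hypothesis 2 and let $\varepsilon>0$.*

1. *There is a fixed specification without meet and slice, independent of $\varepsilon$, that cannot be evaluated in time $O(n^{2-\varepsilon})$. Hence it has no monitor with amortized time $O(n^{1-\varepsilon})$.*
2. *No algorithm monitors every given inclusive, cycle-free specification $D$ without meet in worst-case time $|D|^{O(1)}n^{2-\varepsilon}$.*
3. *No algorithm monitors every given cycle-free specification $D$ without meet in amortized time $|D|^{O(1)}n^{2-\varepsilon}$.*

The proof splits the variables into groups as in [19]. The second part also rolls back updates as in [5].

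*Proof.* We may assume $\varepsilon\le1$.

(1) In rules (2) and (3), replace $\mathit{New}_\gamma$, $U$, and $V$ by $\gamma$, $L$, and $R$, and drop the unused rules. No slice remains. Append $\circ^P$ to the word (1), and suppose that $M$ halts within $P-w$ steps on every $z^r$.

Entry $(t,x)$ of the diagram of $z^r$ is now stored at
$$\big(P-t,\ P+1+(r-1)w+t+x\big).$$
This map is injective in $(r,t,x)$, and all defined entries fit into the trace. The two inductions in Lemma 3 show that the verdict is true iff $M$ accepts some $z^r$.

Given a circuit $C$ with $2d$ inputs, use one configuration for each assignment to the first $d$ inputs. The machine searches through the assignments to the other $d$. The trace has length $2^d|C|^{O(1)}$. Evaluation in time $O(n^{2-\varepsilon})$ would thus decide satisfiability in time $2^{(2-\varepsilon)d}|C|^{O(1)}$.

(2) Let $C(x,y,z)$ be a circuit of NOR gates with three groups of $d$ inputs. The trace starts with $\triangleright$. It then runs through $\{0,1\}^d$ twice, representing each vector $x$ by the simultaneous events $A_{i,x_i}$, for $1\le i\le d$, at a new timestamp. A query $z$ consists of the events $Z_{i,z_i}$ at one further timestamp.

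Let $A=A_{1,0}\cup A_{1,1}$. For each wire $g$ and bit $\beta$, an identifier $g^\beta$ holds the pairs of listed vectors on which $g$ has value $\beta$. For the inputs, we use
$$x_i^\beta\leftarrow A_{i,\beta}\ \mathbf{before}\ A,\qquad y_i^\beta\leftarrow A\ \mathbf{before}\ A_{i,\beta},$$
$$z_i^\beta\leftarrow(A\ \mathbf{before}\ A)\ \mathbf{slice}\ (\triangleright\ \mathbf{before}\ Z_{i,\beta}).$$
For a gate $g$ with inputs $g_1,g_2$, we use $g^1\leftarrow g_1^0\cap g_2^0$ and $g^0\leftarrow g_1^1\cup g_2^1$. The target is $g^1$ for the output gate $g$.

This specification is inclusive and cycle-free and has size $O(|C|)$. After a query $z$, its verdict says whether $C(x,y,z)=1$ for some $x,y$. Feed the list once. Then, for each $z$, feed the query and undo the resulting changes to the monitor's memory. There are $O(d2^d)$ events in total, so we decide satisfiability in time $2^{(3-\varepsilon)d}|C|^{O(1)}$.

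(3) Append all queries at increasing timestamps instead of undoing them. With $Z=Z_{1,0}\cup Z_{1,1}$, replace $Z_{i,\beta}$ in the rule for $z_i^\beta$ by
$$Z_{i,\beta}\ \mathbf{unless\ contain}\ \big(Z\ \mathbf{slice}\ (\triangleright\ \mathbf{before}\ Z)\big).$$
Only the latest query is now visible, and the specification is still cycle-free. A single trace with $O(d2^d)$ events supplies all answers, which gives the same running time. ∎

## 4 Evaluation of Data-Free nfer

It remains to prove the upper bounds. The first refines the PTime bound of [12].

**Theorem 4.** *A data-free specification $D$ can be evaluated on $n$ events in time $\tilde O(|D|n^3)$. If $D$ does not use meet, time $\tilde O(|D|n^2)$ suffices. By recomputation, the same bounds hold for the worst-case time of monitoring.*

We replace timestamps by their ranks and view intervals as elements of a two-dimensional grid. Cycles through slice can derive short intervals from long ones, so we cannot process intervals in order of length. Instead, each candidate interval waits until its premises appear.

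An *alarm* consists of an identifier $A$ and an axis-parallel rectangle $\rho$. It rings once, as soon as $A\cap\rho\ne\emptyset$.

**Lemma 4.** *Inserting an interval, testing a rectangle for emptiness, and setting an alarm each take time $\tilde O(1)$, where the cost of ringing or discarding an alarm is charged to setting it.*

*Proof.* Ranks fit in a word of $b$ bits. Every rectangle in $[0,2^b)^2$ is a union of $O(b^2)$ products of dyadic ranges, and every grid element lies in $O(b^2)$ such products.

For each identifier and each product used so far, keep a nonemptiness flag and a list of alarms in a balanced search tree. A new alarm rings at once if one of its flags is set, and otherwise joins its $O(b^2)$ lists. An insertion sets its flags and empties their lists, ringing the alarms that have not rung before. ∎

The next lemma uses a halving argument similar to those in distributed threshold monitoring [7].

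**Lemma 5.** *Fix an inclusive rule whose operator is not meet, and a candidate $(s,e)$. While the operands grow, $O(\log n)$ alarms suffice to detect when the rule produces $(s,e)$.*

*Proof.* Reading Table 2 backwards gives the following conditions. Where we speak of one operand and the other, both orders are allowed.

- *before:* the first operand contains $(s,m)$ and the second contains $(m',e)$, with $s\le m<m'\le e$.
- *during:* the second contains $(s,e)$, and the first contains some $(s',e')$ with $s'\ge s$ and $e'\le e$.
- *coincide:* both contain $(s,e)$.
- *start:* one contains $(s,e)$, and the other contains some $(s,e')$ with $e'\le e$.
- *finish:* one contains $(s,e)$, and the other contains some $(s',e)$ with $s'\ge s$.
- *overlap:* one contains $(s,e)$, and the other contains some $(s',e')$ with $s\le s'<e$ and $s<e'\le e$. Alternatively, one contains $(s,m)$ and the other contains $(m',e)$, with $s\le m'<m\le e$.
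- *slice:* one contains $(s,e)$, and the other contains some $(s',e')$ with $s'\le\min(s,e-1)$ and $e'\ge\max(e,s+1)$. Alternatively, $s<e$, one contains some $(s',e)$ with $s'\le s$, and the other contains some $(s,e')$ with $e'\ge e$.

Each condition that does not involve $m$ and $m'$ is detected by two alarms. Each remaining condition has the form $\min K<\max K'$ for two growing sets $K,K'\subseteq[s,e]$. These sets are segments of a row or a column of an operand.

Wait until both sets are nonempty. Then maintain a range $[l,h]$, initially $[s,e]$, with the invariant $\min K\le h$ and $l\le\max K'$. While $l\le h$, let $\theta=\lfloor(l+h)/2\rfloor$ and set alarms for $\min K<\theta$ and for $\max K'>\theta$. When one rings, set $h=\theta-1$ or $l=\theta+1$, respectively, and ignore the other.

The range halves in each round. If it becomes empty, then $\min K\le h<l\le\max K'$, and we report success. While neither alarm rings, we have $\min K\ge\theta\ge\max K'$, so the condition is false. ∎

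*Proof of Theorem 4.* Process the components in topological order.

An exclusive rule forms its own component, and its operands are final when it is reached. Each candidate requires a membership test and an emptiness test on a rectangle. If the operands are the same identifier, the candidate itself is removed from the rectangle, which leaves at most four rectangles. The rule thus costs $\tilde O(n^2)$.

In an inclusive component, start the test of Lemma 5 for every candidate and every rule other than meet. Insert a candidate when a test succeeds. For a meet rule, combine each operand interval, existing or newly inserted, with its at most $2n$ possible partners. Continue until no work is pending.

Every inserted interval is derivable, and the final set is closed under the rules. It is therefore the least fixed point. A meet rule costs $\tilde O(n^3)$, and any other rule costs $\tilde O(n^2)$. ∎

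Finally, the suspicion in [12] is correct for two fragments.

**Theorem 5.** *Slice-free specifications can be monitored in worst-case time $\tilde O(|D|n^2)$, and inclusive specifications in amortized time $\tilde O(|D|n^2)$. Without meet, both bounds improve to $\tilde O(|D|n)$.*

*Proof.* Whether a rule other than slice produces $(s,e)$ depends only on operand intervals that end at or before $e$. By induction over components and derivations, an event at timestamp $e$ does not affect intervals that end earlier.

Keep those intervals in the structure of Lemma 4. Run the algorithm of Theorem 4 only for the at most $n$ candidates ending at $e$, and then discard all pending alarms. For meet, it suffices to scan the partners of intervals ending at $e$, since the second operand must be such an interval. If the next event has the same timestamp, undo this round and repeat it with that event added. This gives the worst-case bounds.

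For an inclusive specification, the result is the least fixed point of all rules together, and it grows with the trace. Treat the rules as one component and keep all tests running. When a timestamp $e$ first appears, start the tests for the candidates ending at $e$. The total work on $n$ events is then bounded as for a single evaluation. ∎

By Theorem 3(2), under Hypothesis 2 the bound for inclusive specifications without meet cannot be made worst-case.

## 5 Conclusion and Future Work

Without meet, recomputation is an optimal way to monitor data-free nfer up to subpolynomial factors, unless circuit iteration admits a polynomial speedup. One fixed specification witnesses this, even though the monitor reports only one bit per event and may amortize its work. Removing slice saves a factor of $n$. So does removing exclusive rules, if amortized bounds are acceptable.

With meet, our cubic lower bound is conditional and applies only to combinatorial monitors. For unrestricted monitors, Hypothesis 1 places the exponent between $2$ and $3$, and we have not determined it. By Theorem 2, a stronger lower bound for evaluation on batches of succinct traces would carry over to monitoring. It also remains open how the bounds change under the minimality constraint of [13], which discards intervals that our simulation needs.
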